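\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HHH}{\boldsymbol{\mathcal{H}}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Se}{\mathcal{S}_e}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Gra}{Gra}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
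\newtheorem{algo}{Algorithm}

\title{Projective splitting with unbounded linear operators:\\
strong convergence and optimal complexity exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study composite monotone inclusions in Hilbert spaces whose linear part is
closed and densely defined, but possibly unbounded. The monotone operators are
accessed through inexact resolvents. The linear part is accessed through a
\emph{smoother}, a bounded map (built, for instance, from a mollifier) that
produces points of its graph and of the graph of its adjoint. No linear operator
is inverted. If the inclusion is solvable and the smoother has dense range, a
projective splitting algorithm converges strongly, in the graph norm, to the
nearest Kuhn--Tucker point.

Our main result determines the complexity exponent in this setting. Suppose that
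the smoother has norm at most one and that some Kuhn--Tucker point satisfies a
source condition of order $\theta>0$ relative to it. Given a budget of $N$ oracle
calls, and without knowing $\theta$, a multirate variant finds a point with
residual $O(N^{-\min\{\theta,1/2\}})$, with an extra factor $\sqrt{\log N}$ when
$\theta=1/2$. No deterministic algorithm has a better worst-case exponent on this
class, even for linear programs and even if it may apply the linear operators
directly.
\end{abstract}

\section{Introduction}\label{sec:int}

Projective splitting (PS) goes back to Eckstein and Svaiter \cite{ES08,ES09}.
Later work added (i) compositions with linear operators \cite{ACS14};
(ii) asynchronous and block-iterative operation \cite{CE18}; (iii) forward steps
\cite{JE22}; (iv) convergence rates \cite{JE19}; and (v) strong convergence
\cite{ACS15}, by the two-half-space device of \cite{Hau68,SS00,BC01}.

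The method solves inclusions $0\in\sum_i G_i^*T_i(G_iz)$, with $T_i$ maximal
monotone and $G_i$ linear, by separating the current primal-dual point from the
set of Kuhn--Tucker points. Alves, Navarro Caballero and Marcavillaca \cite{ANM25}
gave an inertial version that accepts relative errors in the resolvents, converges
strongly, and has a residual bound of order $k^{-1/2}$. They point out that it
requires neither the norms nor the inverses of the $G_i$.

This raises the question of whether those norms need to be finite. Strong
convergence is an issue only in infinite dimensions, and there the typical $G_i$
is a differential operator. One wants to keep the $L^2$ inner products, in which
the resolvents of the $T_i$ often act pointwise, and then $G_i$ is unbounded. The
complexity bound of \cite{ANM25} grows with $\max_i\norm{G_i}^2$, and in the
unbounded case the algorithm can fail even for smooth data
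(Example~\ref{ex:fail}). Anchoring improves residual bounds to $O(1/k)$
\cite{Lie21,Kim21,LSW26}, but when the $G_i$ are applied explicitly the constant
again depends on their norms.

The standard remedy is to invert a linear operator. The method of partial
inverses \cite{Spi83,AACS14} projects onto the graph of $G=(G_i)_i$, which means
inverting $I+G^*G$. The grid-independent primal-dual method of \cite{JLLO19}
inverts a Laplacian. For bounded operators, such solves can be replaced by
preconditioning steps \cite{BS15}. Unbounded operators have also been treated by
conjugate gradients for linear equations \cite{CM22}, and minimizers outside the
working Hilbert space by an accelerated gradient method \cite{CT22}. We know of no
complexity theory for inversion-free splitting of general monotone inclusions with
unbounded $G_i$.

We develop one here. The operators $G$ and $G^*$ enter only through a bounded
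linear map $R$ with values in the product of their graphs, called a smoother, and
through $R^*$. No lower bound on $R$ is assumed, so $R$ need not be a spectrally
equivalent preconditioner. Residuals are measured in the original norms. Assuming
that the inclusion is solvable, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item If $R$ has dense range, Algorithm~\ref{alg:one} converges strongly in the
graph norm to the Kuhn--Tucker point nearest to the initial point $p^0$
(Theorem~\ref{th:strong}). No rate is claimed for this algorithm.
\item Let $\norm R\le1$, and suppose that some Kuhn--Tucker point has the form
$p^0+(RR^*)^{\theta/2}\eta$. For a prescribed budget of $N$ oracle calls,
Algorithm~\ref{alg:two} reaches the residual
$O(\norm\eta N^{-\min\{\theta,1/2\}})$, up to a factor $\sqrt{\log N}$ at
$\theta=1/2$ (Theorem~\ref{th:upper}). The algorithm does not use $\theta$, and
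the constant does not depend on $G$. If $\theta>1/2$ and $R$ is compact, a version
without a prescribed budget has the same rate and also converges strongly
(Theorem~\ref{th:both}).
\item On the class in (ii), every deterministic algorithm has worst-case residual
at least of order $\norm\eta N^{-\min\{\theta,1/2\}}$ (Theorem~\ref{th:lower}).
\end{enumerate}
Thus the exponent $1/2$ of \cite{ANM25}, which can be improved when $\norm G$ is
allowed in the constant, is the best possible on this class for every
$\theta\ge1/2$.

Several ingredients are borrowed. The subspace formulation is Spingarn's
\cite{Spi83}, and the error criterion is that of \cite{ANM25}. Smoothing a search
direction is the idea behind Sobolev gradients \cite{Neu10}. Source conditions and
polynomial filters come from regularization theory \cite{EHN96}. The additive
decomposition into levels is modeled on \cite{BPX90}, and each level is analyzed
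by the identity used for online gradient descent \cite{Zin03}. Calling different
operators at different frequencies is familiar from sliding methods \cite{Lan16}.
Here the components of each separator in different spectral bands of $RR^*$ are
applied at different frequencies, at constant average cost. The lower bound uses
the adaptive choice of bases of \cite{Nem92,OX21} on a new family of instances.

Section~\ref{sec:gn} fixes notation and proves a lemma on residuals.
Section~\ref{sec:main} states the problem and analyzes Algorithm~\ref{alg:one}.
Section~\ref{sec:multi} treats the multirate variant, Section~\ref{sec:lower}
proves the lower bound, and Section~\ref{sec:conc} lists what remains open.
Appendix~\ref{app:well} shows that Algorithm~\ref{alg:one} is well-defined, and
Appendix~\ref{app:aux} contains two auxiliary lemmas.

\section{Notation and basic results}\label{sec:gn}

\subsection{General notation}

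All Hilbert spaces are real, and products carry the sum inner product. We write
$\Dom$, $\Ran$ and $\Gra$ for domain, range and graph, and $\to$, $\wto$ for
strong and weak convergence. A maximal monotone operator $T$ has resolvent
$J_T=(I+T)^{-1}$, and $2J_T-I$ is nonexpansive. For $\varepsilon\ge0$, the notation
$y\in T^{[\varepsilon]}(x)$ means that $\inner{x-x'}{y-y'}\ge-\varepsilon$ for all
$(x',y')\in\Gra T$. We denote by $P_C$ the projection onto a nonempty closed convex
set $C$, and by $\Pi[d]$ the orthogonal projection onto the span of a vector $d$,
so that $\Pi[0]=0$. The symbol $C_\theta$ stands for a finite constant that depends
only on $\theta$ and may change between occurrences.

\subsection{Basic results}

Let $T$ be maximal monotone on a Hilbert space $\KK$, and let $X\subseteq\KK$ be a
closed subspace. Put
\begin{equation}\label{eq:V}
\HHH\coloneqq\KK\times\KK,\qquad V\coloneqq X\times X^\perp,\qquad
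\Se\coloneqq V\cap\Gra T .
\end{equation}
The isometry $U(a,b)\coloneqq(b,a)$ exchanges $V$ and $V^\perp$. The
\emph{residual} of $p=(a,b)\in V$ is
\[
\res(p)\coloneqq\norm{a-J_T(a+b)} .
\]
It vanishes exactly on $\Se$. Items (a) and (c) below are known (see
\cite{Spi83,Bau09}); we include the short proofs.

\begin{lemma}\label{lem:res}
The following statements hold.
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\Se$ is closed and convex.
\item If $p\in V$ and $y\in T^{[\varepsilon]}(x)$, then
$\res(p)\le\norm{p-(x,y)}+\sqrt\varepsilon$.
\item If $p^k\in V$, $p^k\wto p$ and $\res(p^k)\to0$, then $p\in\Se$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every $(a,b)\in V$ satisfies $\inner ab=0$. By maximality, such a point lies
in $\Se$ if and only if
\begin{equation}\label{eq:fitz}
\inner ay+\inner xb\le\inner xy\quad\text{for all }(x,y)\in\Gra T .
\end{equation}
These inequalities are affine in $(a,b)$.

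(b) Let $x'=J_T(x+y)$. Testing the enlargement with $(x',x+y-x')\in\Gra T$ gives
$\norm{x-x'}^2\le\varepsilon$. Write $p=(a,b)$, $u=a-x$ and $v=y-b$. Since
$2J_T-I$ is nonexpansive, $x'-J_T(a+b)=\frac12(v-u)+e$ with
$\norm e\le\frac12\norm{v-u}$. Hence
\[
\res(p)=\norm{\tfrac12(u+v)+e+x-x'}
\le\tfrac12\big(\norm{u+v}+\norm{u-v}\big)+\sqrt\varepsilon
\le\sqrt{\norm u^2+\norm v^2}+\sqrt\varepsilon .
\]

(c) Write $p^k=(a^k,b^k)$, $x^k=J_T(a^k+b^k)$ and $y^k=a^k+b^k-x^k\in T(x^k)$.
Then $(x^k,y^k)-p^k\to0$, and $(p^k)$ is bounded. For $(x,y)\in\Gra T$,
\[
0\le\inner{x^k-x}{y^k-y}=\inner xy-\inner{a^k}y-\inner x{b^k}+o(1).
\]
So the weak limit $p\in V$ satisfies \eqref{eq:fitz}.
\end{proof}

\section{A strongly convergent projective splitting algorithm for unbounded
operators}\label{sec:main}

Let $n\ge2$, let $\HH_0,\dots,\HH_{n-1}$ be Hilbert spaces, and put
$\HH_n=\HH_0$. We consider the inclusion
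\begin{equation}\label{eq:prob}
0\in G^*(T_1\times\dots\times T_{n-1})(Gz)+T_n(z),\qquad
Gz\coloneqq(G_1z,\dots,G_{n-1}z),
\end{equation}
under the following standing assumptions.
\begin{itemize}
\item[A1.] Each $T_i\colon\HH_i\tos\HH_i$ is maximal monotone.
\item[A2.] For $i<n$, $G_i\colon\Dom G_i\subseteq\HH_0\to\HH_i$ is a closed linear
operator, and $\Dom G\coloneqq\bigcap_{i<n}\Dom G_i$ is dense in $\HH_0$.
\item[A3.] Problem \eqref{eq:prob} has a solution.
\end{itemize}
The operator $G$ is then closed and densely defined. We have
$G^*w=\sum_{i<n}G_i^*w_i$ whenever each $w_i$ lies in $\Dom G_i^*$. For bounded
$G_i$, \eqref{eq:prob} is therefore the problem of \cite{ANM25}.

\begin{example}\label{ex:fail}
Take $n=2$, $\HH_0=\HH_1=L^2(\R)$, $G=d/dt$ on $H^1(\R)$, $T_1=I$ and
$T_2(z)=z-f$, where $f\ge0$ is nonzero, smooth and compactly supported. Run
\cite[Algorithm~1]{ANM25} from the origin with exact resolvents. It forms only
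linear combinations of $f$ and its derivatives, so all its iterates vanish outside
the support of $f$. The unique solution of $z-z''=f$ is
$\frac12e^{-|\cdot|}*f$, which is positive everywhere. The iterates cannot converge
to it, even weakly.
\end{example}

\noindent{\bf The extended-solution set.}
We apply \eqref{eq:V} with $\KK=\HH_1\times\dots\times\HH_n$,
$T=T_1\times\dots\times T_n$ and $X=\{(Gz,z)\mid z\in\Dom G\}$. Then
$X^\perp=\{(w,-G^*w)\mid w\in\Dom G^*\}$, so $V$ is the range of
\[
\Lambda(z,w)\coloneqq\big((Gz,z),(w,-G^*w)\big),\qquad
z\in\Dom G,\quad w\in\Dom G^* .
\]
The norm of $\Lambda(z,w)$ is the graph norm of $(z,w)$. Moreover,
$\Lambda(z,w)\in\Se$ if and only if $w_i\in T_i(G_iz)$ for $i<n$ and
$-G^*w\in T_n(z)$. Thus $\Se$ is the set of Kuhn--Tucker points of
\eqref{eq:prob}, and it is nonempty by A3.

\medskip
\noindent{\bf Smoothers.}
A \emph{smoother} is a bounded linear map $R$ from a Hilbert space into $\HHH$
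such that $\Ran R\subseteq V$. We say that it has \emph{dense range} if $\Ran R$ is
dense in $V$. We assume that $R$ and $R^*$ can be evaluated, and we write
\[
Q\coloneqq RR^* .
\]
This operator is self-adjoint and positive semidefinite, maps $\HHH$ into $V$, and
vanishes on $V^\perp$.

For $G=\nabla$ on $L^2(\R^\nu)$ one can take
$R(\xi,\xi')=\Lambda(\chi*\xi,\chi*\xi')$ with a kernel $\chi\in W^{1,1}(\R^\nu)$.
Then $R$ and $R^*$ consist of convolutions, and
$\norm R^2=\sup_\omega(1+|\omega|^2)|\widehat\chi(\omega)|^2$. The range is dense if
$\widehat\chi\ne0$ almost everywhere. For general $G$, any finite or countable
family of unit trial vectors $q_1,q_2,\ldots\in V$ gives a smoother
$R\xi=\sum_j2^{-j}\xi_jq_j$ with $\norm R\le1$.

\medskip
\noindent{\bf The separators.}
Fix $\sigma\in[0,1)$ and $0<\underline\lambda\le\overline\lambda$, and put
\[
c\coloneqq\tfrac12(1-\sigma^2)\min\{\underline\lambda,1/\overline\lambda\}.
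\]
Given $p^k=(a^k,b^k)\in V$, choose for each $i=1,\dots,n$ a stepsize
$\lambda_i^k\in[\underline\lambda,\overline\lambda]$ and a triple
$(x_i^k,y_i^k,\varepsilon_i^k)$, with $\varepsilon_i^k\ge0$, that satisfies the
criterion of \cite{ANM25}:
\begin{equation}\label{eq:crit}
\begin{aligned}
&y_i^k\in T_i^{[\varepsilon_i^k]}(x_i^k),\\
&\norm{\lambda_i^ky_i^k+x_i^k-a_i^k-\lambda_i^kb_i^k}^2+2\lambda_i^k\varepsilon_i^k
\le\sigma^2\big(\norm{a_i^k-x_i^k}^2+\norm{\lambda_i^k(b_i^k-y_i^k)}^2\big).
\end{aligned}
\end{equation}
The exact resolvent $x_i^k=J_{\lambda_i^kT_i}(a_i^k+\lambda_i^kb_i^k)$ always yields
such a triple. With $x^k=(x_i^k)_i$ and $y^k=(y_i^k)_i$, define
\begin{equation}\label{eq:g}
\varepsilon^k\coloneqq\sum_{i=1}^n\varepsilon_i^k,\qquad
\varphi_k\coloneqq\inner{a^k-x^k}{y^k-b^k}-\varepsilon^k,\qquad
g^k\coloneqq(y^k-b^k,\,x^k-a^k)\in\HHH .
\end{equation}
The usual formula for the gradient of the PS separator applies $G$ to $x_n^k$ and
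$G_i^*$ to $y_i^k$. These vectors need not lie in the domains. The next lemma shows
that, on $V$, the separator is also represented by $g^k$, which involves no such
operation.

\begin{lemma}\label{lem:sep}
If $p^k\in V$ and \eqref{eq:crit} holds, then:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\inner{g^k}{p^k-p}\ge\varphi_k\ge c\norm{g^k}^2$ for all $p\in\Se$;
\item $\norm{p^k-(x^k,y^k)}=\norm{g^k}$,
$\ \varepsilon^k\le\frac{\sigma^2}2\norm{g^k}^2$ and
$\ \res(p^k)\le2\norm{g^k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $u=a^k-x^k$, $v=y^k-b^k$ and $\lambda_i=\lambda_i^k$. Adding the defining
inequalities of the enlargements gives $y^k\in T^{[\varepsilon^k]}(x^k)$.

(a) For $p=(a,b)\in\Se$ we have $\inner{a-a^k}{b-b^k}=0$, and hence
\[
0\ge\inner{a-x^k}{y^k-b}-\varepsilon^k
=\varphi_k+\inner v{a-a^k}-\inner u{b-b^k}=\varphi_k+\inner{g^k}{p-p^k}.
\]
As in \cite[Lemma~3.2]{ANM25}, expanding $\norm{\lambda_iv_i-u_i}^2$ in
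\eqref{eq:crit} gives
\begin{equation}\label{eq:basic}
2\lambda_i\big(\inner{u_i}{v_i}-\varepsilon_i^k\big)
\ge(1-\sigma^2)\big(\norm{u_i}^2+\lambda_i^2\norm{v_i}^2\big).
\end{equation}
Dividing by $2\lambda_i$ and summing yields $\varphi_k\ge c\norm{g^k}^2$.

(b) The first identity is immediate. By \eqref{eq:crit} and \eqref{eq:basic},
$(1-\sigma^2)\varepsilon_i^k\le\sigma^2(\inner{u_i}{v_i}-\varepsilon_i^k)$. Thus
$\varepsilon^k\le\sigma^2\inner uv\le\frac{\sigma^2}2\norm{g^k}^2$. The last claim
follows from Lemma~\ref{lem:res}(b).
\end{proof}

\begin{algo}[A strongly convergent PS algorithm for \eqref{eq:prob}]\label{alg:one}
Choose $p^0\in V$, and set $h^0=p^0$ and $\beta_0=0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $\varphi_k$ and $g^k$ from \eqref{eq:crit}--\eqref{eq:g}, and put
$e^k=h^k-p^k$.
\item If $\varphi_k>2\norm{e^k}\norm{g^k}$, take a \emph{cutting step}. With
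\[
H_k=\{h\in\HHH\mid\varphi_k+\inner{g^k}{h-p^k}\le0\},\qquad
W_k=\{h\in\HHH\mid\inner{h^k-p^0}{h-p^0}\ge\beta_k\},
\]
set
\[
p^{k+1}=p^k,\qquad h^{k+1}=P_{H_k\cap W_k}(p^0),\qquad
\beta_{k+1}=\norm{h^{k+1}-p^0}^2 .
\]
\item Otherwise take a \emph{smoothing step}:
\[
p^{k+1}=p^k+\Pi[Qe^k]e^k,\qquad h^{k+1}=h^k-\Pi[UQUe^k]e^k,\qquad
\beta_{k+1}=\beta_k .
\]
\end{enumerate}
\end{algo}

\noindent Some comments on Algorithm~\ref{alg:one} are in order.
\begin{enumerate}[label=(\roman*)]
\item The points $p^k$ stay in $V$, so $p^k=\Lambda(z^k,w^k)$. The vectors $Gz^k$
and $G^*w^k$ are carried as components of $p^k$. No operator norm is used, not even
that of $R$.
\item The cutting step is Haugazeau's projection \cite{Hau68,SS00}, which has a
closed form. It may move $h^k$ out of $V$. The smoothing step moves $p^k$ along $V$
and $h^k$ along $V^\perp$. The gap $\norm{e^k}$ bounds the distance from both
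points to $P_Vh^k$, as in the hypercircle method \cite{PS47}.
\item The forward-backward and forward-backward-forward steps of
\cite[Section~4]{ANM25} produce triples satisfying \eqref{eq:crit}, under the
assumptions on $T_i$ made there. They can be used in both algorithms of this paper.
\end{enumerate}

\subsection{Convergence analysis of Algorithm~\ref{alg:one}}

Let $d_0\coloneqq\dist(p^0,\Se)$. By Proposition~\ref{pr:well}, the algorithm is
well-defined and
\begin{equation}\label{eq:inv}
\norm{h^k-p^0}^2\le\beta_k\le d_0^2\qquad\text{for all }k\ge0 .
\end{equation}

\begin{proposition}\label{pr:steps}
The iterates of Algorithm~\ref{alg:one} have the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
\item At a cutting step, $\norm{h^{k+1}-h^k}^2\le\beta_{k+1}-\beta_k$, and both
$c\norm{g^k}$ and $\norm{e^{k+1}}$ are at most $2\norm{h^{k+1}-h^k}$.
\item At a smoothing step, $\norm{e^{k+1}}\le\norm{e^k}$ and
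$c\norm{g^k}\le2\norm{e^k}$.
\item If $R$ has dense range, then $e^k\to0$ and $g^k\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Since $h^{k+1}\in W_k$, \eqref{eq:inv} gives
\[
\norm{h^{k+1}-h^k}^2=\beta_{k+1}-2\inner{h^{k+1}-p^0}{h^k-p^0}+\norm{h^k-p^0}^2
\le\beta_{k+1}-\beta_k .
\]
Here $\varphi_k>0$, so $g^k\ne0$. Since $h^{k+1}\in H_k$,
\[
\varphi_k\le\norm{g^k}\big(\norm{e^k}+\norm{h^{k+1}-h^k}\big)
\le\tfrac12\varphi_k+\norm{g^k}\norm{h^{k+1}-h^k}.
\]
Thus $\varphi_k\le2\norm{g^k}\norm{h^{k+1}-h^k}$. Lemma~\ref{lem:sep}(a) now bounds
$c\norm{g^k}$. The test in step~2 gives $\norm{e^k}\le\norm{h^{k+1}-h^k}$, which
bounds $e^{k+1}=e^k+h^{k+1}-h^k$.

(b) The vectors $Qe^k\in V$ and $UQUe^k\in V^\perp$ are orthogonal, and $e^{k+1}$ is
obtained from $e^k$ by removing its components along them. Moreover,
$c\norm{g^k}^2\le\varphi_k\le2\norm{e^k}\norm{g^k}$.

(c) Suppose that there are infinitely many cutting steps. By (a) and
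\eqref{eq:inv}, $h^{k+1}-h^k\to0$ along them, and so $e^{k+1}\to0$ along them. By
(b), $e^k\to0$.

Suppose instead that all steps are eventually smoothing steps. Write
$e^k=e_1^k+Ue_2^k$ with $e_1^k,e_2^k\in V$. Then $Qe^k=Qe_1^k$ and
$UQUe^k=UQe_2^k$. Hence, for large $k$,
\[
e_j^{k+1}=e_j^k-\Pi[Qe_j^k]e_j^k\qquad(j=1,2),
\]
and Lemma~\ref{lem:sd} gives $e^k\to0$. In both cases, (a) and (b) then imply
$g^k\to0$.
\end{proof}

\begin{theorem}[Strong convergence of Algorithm~\ref{alg:one}]\label{th:strong}
Assume \emph{A1--A3} and that $R$ has dense range. Let
$p^*=\Lambda(z^*,w^*)=P_{\Se}(p^0)$. Then $p^k\to p^*$ and $(x^k,y^k)\to p^*$. In
particular, $z^*$ solves \eqref{eq:prob} and
\[
z^k\to z^*,\qquad Gz^k\to Gz^*,\qquad w^k\to w^*,\qquad G^*w^k\to G^*w^* .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:inv} and Proposition~\ref{pr:steps}(c),
$\limsup\norm{p^k-p^0}\le d_0$. By Lemma~\ref{lem:sep}(b), $\res(p^k)\to0$.
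Lemma~\ref{lem:res}(c) shows that every weak cluster point of $(p^k)$ lies in
$\Se$. It is also within distance $d_0$ of $p^0$, so it equals $p^*$. Therefore
$p^k-p^0\wto p^*-p^0$ and $\limsup\norm{p^k-p^0}\le\norm{p^*-p^0}$, which gives
$p^k\to p^*$. Finally, $\norm{p^k-(x^k,y^k)}=\norm{g^k}\to0$.
\end{proof}

\section{A multirate variant of the projective splitting algorithm}
\label{sec:multi}

Algorithm~\ref{alg:one} waits until the smoother has resolved the previous cuts.
This can take long even when the solution is regular, because the resolvents can
produce rough vectors $g^k$. We now give a variant whose complexity depends only on
the regularity of a solution. Throughout this section,
\begin{itemize}
\item[B.] $R$ is a smoother with $\norm R\le1$. Its range need not be dense.
\end{itemize}
A point $p^*\in\Se$ satisfies the \emph{source condition of order} $\theta>0$ if
\begin{equation}\label{eq:source}
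p^*=p^0+Q^{\theta/2}\eta\qquad\text{for some }\eta\in\HHH .
\end{equation}
For $\theta=1$ this means $p^*-p^0\in\Ran R$. In the convolution example of
Section~\ref{sec:main}, $Q$ acts on $V$ as a matrix Fourier multiplier bounded below
by $|\widehat\chi|^2$. If $|\widehat\chi(\omega)|$ is at least a positive multiple
of $(1+|\omega|)^{-m}$, then \eqref{eq:source} holds whenever the components of
$p^*-p^0$ lie in the Sobolev space $H^{m\theta}$.

Define polynomials $F_l$ and $\pi_l$ by
\begin{equation}\label{eq:poly}
F_0(s)=1,\qquad\pi_l(s)=4^ls\,F_l(s)^2,\qquad F_{l+1}=F_l-\pi_l\qquad(l\ge0).
\end{equation}
The $F_l$ are the dyadic Fej\'er kernels: $F_l(\sin^2t)=(\sin2^lt)^2/(2^l\sin t)^2$.
By Lemma~\ref{lem:poly}, the operators $Q_l\coloneqq\pi_l(Q)$ satisfy
\begin{equation}\label{eq:Ql}
Q_l\ge0,\qquad\sum_lQ_l\le I,\qquad\Ran Q_l\subseteq V .
\end{equation}

\begin{algo}[A multirate PS algorithm for \eqref{eq:prob}]\label{alg:two}
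Choose $p^0\in V$ and a number of levels $L\in\{1,2,\dots\}\cup\{\infty\}$. Define
the periods
\[
\tau_l\coloneqq5\cdot2^l\min\{(l+1)^2,\,(L-l)^2,\,L\}\qquad(0\le l<L).
\]
For $k=0,1,\dots$, compute $g^k$ from \eqref{eq:crit}--\eqref{eq:g} and set
\begin{equation}\label{eq:update}
p^{k+1}=p^k-c\sum_{\substack{0\le l<L\\ \tau_l\text{ divides }k+1}}
Q_l\Big(\frac1{\tau_l}\sum_{j=k+1-\tau_l}^{k}g^j\Big).
\end{equation}
\end{algo}

\noindent We record three features of Algorithm~\ref{alg:two}.
\begin{enumerate}[label=(\roman*)]
\item By \eqref{eq:Ql}, $p^k\in V$ for all $k$, so Lemma~\ref{lem:sep} applies. The
exact projection onto the separating half-space is replaced by filtered steps along
its normal.
\item Level $l$ handles the part of the spectrum of $Q$ near $4^{-l}$. One update
of this level costs fewer than $2^{l+1}$ evaluations of $Q$, and it occurs once
every $\tau_l$ iterations. The first $K$ iterations therefore use at most
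\begin{equation}\label{eq:cost}
\sum_{l<L}\frac K{\tau_l}\,2^{l+1}
\le\frac{2K}5\Big(\frac{\pi^2}6+\frac{\pi^2}6+1\Big)\le2K
\end{equation}
evaluations of $Q$.
\item It suffices to store the running sum of the $g^j$ and its value at the last
update of each level. This takes $O(\log K)$ vectors.
\end{enumerate}

\subsection{Iteration-complexity analysis of Algorithm~\ref{alg:two}}

Let $\mathcal Z$ be the Hilbert space of families $\xi=(\xi_l)_{0\le l<L}$ in $\HHH$
with
\[
\norm\xi_\tau^2\coloneqq\sum_l\tau_l\norm{\xi_l}^2<\infty,
\qquad\text{and let}\qquad B\xi\coloneqq\sum_lQ_l^{1/2}\xi_l .
\]
The map $B\colon\mathcal Z\to\HHH$ is bounded, because $\norm{Q_l}\le1$ and
$\sum_l1/\tau_l\le1$. Define $\widehat\zeta^{\,k},\zeta^k\in\mathcal Z$ by
\[
\widehat\zeta^{\,k}_l\coloneqq-\frac c{\tau_l}Q_l^{1/2}\sum_{j<k}g^j,\qquad
\zeta_l^k\coloneqq\widehat\zeta_l^{\;\tau_l\lfloor k/\tau_l\rfloor}.
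\]
Then \eqref{eq:update} says that $p^k=p^0+B\zeta^k$. The following identity controls
the delays of all levels at once.

\begin{lemma}\label{lem:id}
For each $K\ge1$ there is a number $E_K$, with
$0\le E_K\le c^2\sum_{k<K}\norm{g^k}^2$, such that for all $\xi\in\mathcal Z$,
\begin{equation}\label{eq:id}
\norm{\widehat\zeta^{\,K}-\xi}_\tau^2+2c\sum_{k<K}\inner{g^k}{p^k-p^0-B\xi}
=\norm\xi_\tau^2+E_K .
\end{equation}
\end{lemma}
\begin{proof}
Fix $l$, and cut $\{0,\dots,K-1\}$ into consecutive blocks of length $\tau_l$, the
last one possibly shorter. Let $\{k_1,\dots,k_2-1\}$ be a block, and put
$f=\sum_{k=k_1}^{k_2-1}g^k$. Throughout the block,
$\zeta_l^k=\widehat\zeta_l^{\,k_1}$. Also,
$\widehat\zeta_l^{\,k_2}=\widehat\zeta_l^{\,k_1}-(c/\tau_l)Q_l^{1/2}f$. Expanding
the square gives
\[
\tau_l\norm{\widehat\zeta_l^{\,k_2}-\xi_l}^2
+2c\sum_{k=k_1}^{k_2-1}\inner{g^k}{Q_l^{1/2}(\zeta_l^k-\xi_l)}
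=\tau_l\norm{\widehat\zeta_l^{\,k_1}-\xi_l}^2+\frac{c^2}{\tau_l}\norm{Q_l^{1/2}f}^2 .
\]
The last term does not depend on $\xi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:block}
\frac{c^2}{\tau_l}\norm{Q_l^{1/2}f}^2\le c^2\sum_{k=k_1}^{k_2-1}\inner{g^k}{Q_lg^k}.
\end{equation}
Now sum over the blocks and over $l$, using $\widehat\zeta^{\,0}=0$ and
$\sum_lQ_l\le I$.
\end{proof}

\begin{proposition}\label{pr:rms}
Let $\Gamma_K\coloneqq\big(\frac1K\sum_{k<K}\norm{g^k}^2\big)^{1/2}$. For all
$K\ge1$, $p^*\in\Se$ and $\xi\in\mathcal Z$,
\[
c\,\Gamma_K\le2\norm{p^*-p^0-B\xi}+\frac{\norm\xi_\tau}{\sqrt K}.
\]
\end{proposition}
\begin{proof}
Let $\delta=\norm{p^*-p^0-B\xi}$. By Lemma~\ref{lem:sep}(a),
\[
\inner{g^k}{p^k-p^0-B\xi}\ge c\norm{g^k}^2-\delta\norm{g^k}.
\]
Insert this in \eqref{eq:id}, and use $\sum_{k<K}\norm{g^k}\le K\Gamma_K$ and the
bound on $E_K$. The result is
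$(c\Gamma_K)^2\le2\delta\,c\Gamma_K+\norm\xi_\tau^2/K$, which implies the claim.
\end{proof}

Next we choose $\xi$ for a point that satisfies a source condition.

\begin{lemma}\label{lem:xi}
Let $0<\theta\le1$ and $\eta\in\HHH$, and assume $L<\infty$ if $\theta\le1/2$. Put
$q=Q^{\theta/2}\eta$ and $\xi_l=Q_l^{1/2}q$. Then
\[
\norm\xi_\tau^2\le\norm\eta^2\cdot
\begin{cases}
C_\theta\,2^{L(1-2\theta)},&\theta<1/2,\\
20L,&\theta=1/2,\\
C_\theta,&\theta>1/2,
\end{cases}
\qquad\text{and}\qquad\norm{q-B\xi}\le2^{-L\theta}\norm\eta .
\]
For $L=\infty$, the last inequality means that $B\xi=q$.
\end{lemma}
\begin{proof}
By the spectral theorem,
$\norm\xi_\tau^2\le\norm\eta^2\sup_{0<s\le1}\sum_{l<L}\tau_ls^\theta\pi_l(s)$. Fix
$s$ and write $t_l=4^ls$. Lemma~\ref{lem:poly} gives
\[
\tau_ls^\theta\pi_l(s)\le\tau_l4^{-l\theta}\,t_l^\theta\min\{t_l,1/t_l\}
\le\tau_l4^{-l\theta}.
\]
If $\theta>1/2$, we use $\tau_l\le5\cdot2^l(l+1)^2$. The sum is then at most
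$5\sum_{l\ge0}(l+1)^22^{-l(2\theta-1)}$.

If $\theta<1/2$, we use $\tau_l\le5\cdot2^l(L-l)^2$. The sum is then at most
$5\cdot2^{L(1-2\theta)}\sum_{j\ge1}j^22^{-j(1-2\theta)}$.

If $\theta=1/2$, we use $\tau_l\le5\cdot2^lL$ and the middle expression above. The
sum is at most $5L\sum_l\min\{t_l^{1/2},t_l^{-1/2}\}\le20L$, because $(t_l^{1/2})$
is a geometric sequence with ratio $2$.

Finally, for every finite $m$ we have $q-\sum_{l<m}Q_lq=F_m(Q)q$, and
\[
s^{\theta/2}F_m(s)\le s^{\theta/2}\min\{1,(4^ms)^{-1}\}\le2^{-m\theta}.
\]
Take $m=L$, or let $m\to\infty$ if $L=\infty$.
\end{proof}

For $K\ge2$, write
\[
r_\theta(K)\coloneqq K^{-\min\{\theta,1/2\}}\quad(\theta\ne1/2),\qquad
r_{1/2}(K)\coloneqq\sqrt{(\log K)/K}.
\]

\begin{theorem}[Pointwise iteration-complexity of Algorithm~\ref{alg:two}]
\label{th:upper}
Assume \emph{A1--A3} and \emph B. Let $K\ge2$, and run $K$ iterations of
Algorithm~\ref{alg:two} with $L=\lceil\log_2K\rceil$. They use $K$ inexact
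resolvents of each $T_i$ and at most $2K$ evaluations of each of $R$ and $R^*$. Let
$\ell<K$ minimize $\norm{g^\ell}$, and put $\rho_K\coloneqq\norm{g^\ell}$. Then
\[
y^\ell\in T^{[\varepsilon^\ell]}(x^\ell),\qquad
\norm{p^\ell-(x^\ell,y^\ell)}=\rho_K,\qquad
\varepsilon^\ell\le\tfrac{\sigma^2}2\rho_K^2,\qquad\res(p^\ell)\le2\rho_K .
\]
Moreover, for all $\theta>0$, $p^*\in\Se$ and $\eta\in\HHH$,
\begin{equation}\label{eq:upper}
c\,\rho_K\le2\norm{p^*-p^0-Q^{\theta/2}\eta}+C_\theta\norm\eta\,r_\theta(K).
\end{equation}
In particular, the source condition \eqref{eq:source} gives
$\rho_K\le C_\theta\norm\eta\,r_\theta(K)/c$.
\end{theorem}
\begin{proof}
The operation count is \eqref{eq:cost}, and the first display follows from
\eqref{eq:crit} and Lemma~\ref{lem:sep}(b). For \eqref{eq:upper} we may assume
$\theta\le1$. Indeed, if $\theta>1$, then $Q^{\theta/2}\eta=Q^{1/2}\eta'$ with
$\norm{\eta'}\le\norm\eta$, and $r_\theta=r_1$.

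Take $\xi$ from Lemma~\ref{lem:xi}. Since $\rho_K\le\Gamma_K$ and $2^L\ge K$,
Proposition~\ref{pr:rms} gives
\[
c\,\rho_K\le2\norm{p^*-p^0-Q^{\theta/2}\eta}+2K^{-\theta}\norm\eta
+\norm\xi_\tau/\sqrt K .
\]
As $2^L\le2K$, each of the last two terms is at most
$C_\theta\norm\eta r_\theta(K)$ in all three cases of Lemma~\ref{lem:xi}.
\end{proof}

\begin{corollary}\label{cor:cea}
Under the assumptions of Theorem~\ref{th:upper}, and with no source condition,
\[
\limsup_{K\to\infty}\rho_K\le\frac2c\,\inf_{p^*\in\Se}\dist(p^*,\,p^0+\Ran R).
\]
In particular, $\rho_K\to0$ if $R$ has dense range.
\end{corollary}
\begin{proof}
Use \eqref{eq:upper} with $\theta=2$, and note that $\Ran Q$ and $\Ran R$ have the
same closure.
\end{proof}

\begin{remark}
Let $p^0=0$ and $\Ran R=\Lambda(Z_h\times Y_h)$, where $Z_h\subseteq\Dom G$ and
$Y_h\subseteq\Dom G^*$ are finite-dimensional subspaces.
Corollary~\ref{cor:cea} is then an estimate of C\'ea type. It bounds the limiting
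residual of the undiscretized problem by a constant times the best approximation
error in the graph norm. No compatibility condition between $Z_h$ and $Y_h$ is
needed, and the $T_i$ need not be continuous or strongly monotone.
\end{remark}

\subsection{Convergence analysis of Algorithm~\ref{alg:two}}

For $\theta>1/2$ the number of iterations need not be fixed in advance, and the
iterates themselves converge.

\begin{theorem}[Convergence of Algorithm~\ref{alg:two}]\label{th:both}
Assume \emph{A1--A3} and \emph B, and suppose that some $p^*\in\Se$ satisfies
\eqref{eq:source} with $\theta>1/2$. Run Algorithm~\ref{alg:two} with $L=\infty$.
Then
\[
\sum_{k=0}^\infty\res(p^k)^2\le4\sum_{k=0}^\infty\norm{g^k}^2
\le C_\theta\norm\eta^2/c^2,
\]
and $(p^k)$ converges weakly to a point of $\Se$. If $R$ is compact, the
convergence is strong.
\end{theorem}
\begin{proof}
As before, we may assume $\theta\le1$. By Lemma~\ref{lem:xi}, the set
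$\Xi\coloneqq\{\xi\in\mathcal Z\mid p^0+B\xi\in\Se\}$ contains a point with
$\norm\xi_\tau^2\le C_\theta\norm\eta^2$. Proposition~\ref{pr:rms} and
Lemma~\ref{lem:sep}(b) give the displayed bounds.

Let $\xi\in\Xi$ be arbitrary. The terms of the sum in \eqref{eq:id} are nonnegative
by Lemma~\ref{lem:sep}(a), and the right-hand side is bounded in $K$. Hence that sum
converges and $(\widehat\zeta^{\,K})$ is bounded. Subtracting two instances of
\eqref{eq:id} cancels $E_K$. It follows that
\begin{equation}\label{eq:opial}
\inner{\widehat\zeta^{\,K}}{\xi-\xi'}_\tau\ \text{ converges, for all }
\xi,\xi'\in\Xi .
\end{equation}
Applying \eqref{eq:block} to the unfinished block of each level gives
\[
\norm{\widehat\zeta^{\,K}-\zeta^K}_\tau^2
\le c^2\sum_l\ \sum_{k\ge\max\{0,K-\tau_l\}}\inner{g^k}{Q_lg^k}.
\]
The right-hand side tends to zero by dominated convergence, since
$\sum_l\sum_k\inner{g^k}{Q_lg^k}\le\sum_k\norm{g^k}^2<\infty$.

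If a subsequence of $(\widehat\zeta^{\,K})$ converges weakly to $\zeta$, then
$p^K=p^0+B\zeta^K\wto p^0+B\zeta$ along it, and $\zeta\in\Xi$ by
Lemma~\ref{lem:res}(c). By \eqref{eq:opial}, any two weak cluster points coincide.
Thus $\zeta^K\wto\zeta\in\Xi$ and $p^K\wto p^0+B\zeta\in\Se$.

If $R$ is compact, so is each $Q_l^{1/2}$, because $\pi_l(0)=0$. The levels $l\ge m$
contribute at most $(\sum_{l\ge m}1/\tau_l)^{1/2}$ to the norm of $B$. Hence $B$ is
compact, and $B\zeta^K\to B\zeta$.
\end{proof}

\section{A lower bound for deterministic algorithms}\label{sec:lower}

For $\theta,D>0$, let $\mathcal C(\theta,D)$ be the class of problems
\eqref{eq:prob}, each given with a smoother, that satisfy A1--A3 and B and for which
\eqref{eq:source} holds with $p^0=0$, some $p^*\in\Se$ and $\norm\eta\le D$.

An \emph{oracle call} is one evaluation of $R$, of $R^*$, of $\Lambda$ (that is, of
$G$ and $G^*$), or of the resolvents $J_{\lambda_1T_1},\dots,J_{\lambda_nT_n}$. The
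arguments and the stepsizes $\lambda_i>0$ are arbitrary. A \emph{deterministic
algorithm} knows the spaces and the numbers $\theta$, $D$ and $N$. It makes $N$
calls, each chosen as an arbitrary function of the earlier answers, and then outputs
a pair $(z,w)$. Its \emph{error} is $\res(\Lambda(z,w))$, or $+\infty$ if
$(z,w)\notin\Dom G\times\Dom G^*$.

\begin{theorem}[Lower bound]\label{th:lower}
Let $\theta,D>0$ and $N\ge1$. For every deterministic algorithm there is an instance
in $\mathcal C(\theta,D)$ on which its error after $N$ calls is at least
\[
\frac D{10\cdot3^\theta}\,N^{-\min\{\theta,1/2\}} .
\]
In this instance $n=2$, the spaces are finite-dimensional, $T_1$ and $T_2$ are
subdifferentials of polyhedral convex functions, and $\Ran R=V$.
\end{theorem}

The instance has two blocks. The first hides the solution at the end of a long chain.
Until the algorithm gets there, it sees a subgradient of size $\mu$ in the second
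block, which it cannot cancel. At the solution this subgradient is switched off by an
affine function whose slope is only of order $\mu^2$. The square is what limits the
exponent to $1/2$.

\begin{proof}
Let $M=2N+2$. Put $\kappa=1$ if $\theta\ge1/2$ and $\kappa=M$ otherwise, and let
$\mu=\frac12\sqrt{\kappa/M}$.

\medskip\noindent{\bf Step 1: the instances.}
Let $\HH_0=\HH_1=\R^{3N+3}\times\R^{3N+3}$. Let $(u_j)_{j=1}^M$ and
$(\bar u_j)_{j=1}^M$ be orthonormal families in the first and second factors of
$\HH_0$. Let $(v_j)$ and $(\bar v_j)$ be such families in $\HH_1$. They will be
chosen in Step~3. Writing $z_j=\inner z{u_j}$, $\bar z_j=\inner z{\bar u_j}$ and
$\bar z_{M+1}=0$, define
\[
Gz=\sqrt\kappa\,z_1v_1+\kappa\sum_{j=2}^M(z_j-z_{j-1})v_j
+2^M\sum_{j=1}^M(\bar z_j-2\bar z_{j+1})\bar v_j .
\]
With $u_*=M^{-1/2}\sum_{j=N+2}^Mu_j$, put
\[
f_0(z)=\max\{0,\,\mu(\bar z_1+\mu)\},\qquad
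f(z)=\max\{f_0(z),\,4\mu^2\inner z{u_*}\}.
\]
Let $T_2=\partial f$, and let $T_1$ be the subdifferential of the indicator function
of $\{2\mu v_1\}$. Then \eqref{eq:prob} is the optimality condition for minimizing
$f(z)$ subject to $Gz=2\mu v_1$.

Every resolvent of $T_1$ is the constant map $2\mu v_1$. For $T_2$ we have
\begin{equation}\label{eq:prox}
\inner q{u_*}=0\quad\Longrightarrow\quad
J_{\lambda T_2}(q)=J_{\lambda\partial f_0}(q).
\end{equation}
Indeed, $x=J_{\lambda\partial f_0}(q)$ differs from $q$ by a multiple of $\bar u_1$,
so $\inner x{u_*}=0$ and $f(x)=f_0(x)$. Since $f\ge f_0$, this gives
$\partial f_0(x)\subseteq\partial f(x)$.

The operator $G$ is block diagonal, and its blocks have norms at most $2\kappa$ and
$3\cdot2^M$. Let $S$ act on $\HH_0\times\HH_1$ by multiplying both first factors by
$1/(3\kappa)$ and both second factors by $2^{-M-2}$. Then $R\coloneqq\Lambda S$ is a
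smoother with $\norm R\le1$ and $\Ran R=V$. Note that $S$ does not depend on the four
families.

\medskip\noindent{\bf Step 2: a regular Kuhn--Tucker point.}
Let $z^*=M^{-1/2}\sum_{j=1}^Mu_j$. Then $Gz^*=2\mu v_1$ and
$\inner{z^*}{u_*}=\frac12$. Since $f_0(z^*)=\mu^2<2\mu^2=f(z^*)$, we have
$\partial f(z^*)=\{(\kappa/M)u_*\}$. Put
$Z_j=\sum_{i\ge j}\inner{u_*}{u_i}\in[0,\sqrt M/2]$ and
\[
w^*=-\frac1M\Big(\sqrt\kappa\,Z_1v_1+\sum_{j=2}^MZ_jv_j\Big).
\]
Summation by parts gives $\inner{w^*}{Gz}=-(\kappa/M)\inner{u_*}z$ for all $z$. Hence
$-G^*w^*\in T_2(z^*)$, and $p^*\coloneqq\Lambda(z^*,w^*)\in\Se$. Since $\kappa\le M$,
\[
\norm{z^*}^2=1,\qquad\norm{Gz^*}^2\le1,\qquad
\norm{w^*}^2\le\frac{\kappa+M}{4M}\le\frac12,\qquad\norm{G^*w^*}^2\le\frac12 .
\]
Thus $\norm{p^*}\le\sqrt3$.

The images of the two blocks under $\Lambda$ are orthogonal and invariant under $Q$,
and $p^*$ lies in the first. On the first block,
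$\norm{R\xi}\ge\norm\xi/(3\kappa)$. So the eigenvalues of $Q$ on its image are at
least $(3\kappa)^{-2}$, and
\begin{equation}\label{eq:eta}
p^*=Q^{\theta/2}\eta\qquad\text{with}\qquad\norm\eta\le\sqrt3\,(3\kappa)^\theta .
\end{equation}

\medskip\noindent{\bf Step 3: the choice of the families.}
Fix an algorithm. We have
\[
\Lambda^*\big((a_1,a_2),(b_1,b_2)\big)=(G^*a_1+a_2,\ b_1-Gb_2).
\]
So, whatever its type, the $k$th call specifies a pair
$(q^k,s^k)\in\HH_0\times\HH_1$, and its answer is determined by $Gq^k$, $G^*s^k$,
$J_{\lambda T_2}(q^k)$ and $v_1$.

On receiving the $k$th call, choose the unit vectors $u_k$, $\bar u_k$, $v_k$,
$\bar v_k$ in their factors. Make each orthogonal to the earlier members of its
family, and to $q^1,\dots,q^k$ or $s^1,\dots,s^k$ as appropriate. The vectors chosen
later will be orthogonal to these queries too. Hence $q^k$ and $s^k$ have nonzero
coordinates only at indices $j<k$. By the form of $G$ and by \eqref{eq:prox}, the
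answer depends only on vectors with index at most $k$. It can therefore be given at
once, and it remains correct for the final instance.

When the algorithm outputs $(z,w)$, choose the vectors with indices $N+1,\dots,M$ in
the same way, and also orthogonal to $z$ or $w$. Each choice is subject to at most
$(M-1)+(N+1)=3N+2$ orthogonality conditions, so it is possible.

\medskip\noindent{\bf Step 4: the residual of the output.}
Let $\bar u_*=\sum_{j=1}^M2^{1-j}\bar u_j$, so that $\norm{\bar u_*}\le2/\sqrt3$. Then
$Gu_*=\kappa M^{-1/2}v_{N+2}$ and $G\bar u_*=2\bar v_M$. By Step~3,
\begin{equation}\label{eq:orth}
\inner z{u_*}=\inner{G^*w}{u_*}=\inner{G^*w}{\bar u_*}=0 .
\end{equation}
Put $x=J_{T_2}(z-G^*w)$ and $r=\res(\Lambda(z,w))$, so that
\[
r^2=\norm{Gz-2\mu v_1}^2+\norm{z-x}^2 .
\]
By \eqref{eq:prox} and \eqref{eq:orth}, $z-G^*w-x\in\partial f_0(x)$. A telescoping
sum gives $\bar z_1=\sum_{j=1}^M2^{j-1-M}\inner{Gz}{\bar v_j}$, whence
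$|\bar z_1|\le\norm{Gz-2\mu v_1}$. Therefore
\[
|\inner x{\bar u_1}|\le\norm{Gz-2\mu v_1}+\norm{z-x}\le\sqrt2\,r .
\]
Suppose that $r<\mu/\sqrt2$. Then $\inner x{\bar u_1}>-\mu$, so
$\partial f_0(x)=\{\mu\bar u_1\}$ and $z-x=G^*w+\mu\bar u_1$. By \eqref{eq:orth},
$\inner{z-x}{\bar u_*}=\mu$. This forces $r\ge\sqrt3\mu/2>\mu/\sqrt2$, a
contradiction. Hence
\begin{equation}\label{eq:r}
r\ge\mu/\sqrt2=\sqrt{\kappa/(8M)} .
\end{equation}

\medskip\noindent{\bf Step 5: scaling.}
Let $t=D/(\sqrt3(3\kappa)^\theta)$, and replace each $T_i$ by $tT_i(\cdot/t)$. The
resolvents become $tJ_{\lambda T_i}(\cdot/t)$, the set $\Se$ becomes $t\Se$, and the
new residual at $tp$ is $t\res(p)$. By \eqref{eq:eta}, the scaled instances belong to
$\mathcal C(\theta,D)$. Since $t$ is fixed in advance, an algorithm for the scaled
instances defines one for the unscaled instances, to which Steps~3 and~4 apply. By
\eqref{eq:r} and $M\le4N$, its error on some scaled instance is at least
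\[
\frac{D\,\kappa^{1/2-\theta}}{3^\theta\sqrt{24M}}
=\frac{D\,M^{-\min\{\theta,1/2\}}}{3^\theta\sqrt{24}}
\ge\frac D{10\cdot3^\theta}\,N^{-\min\{\theta,1/2\}} .\qedhere
\]
\end{proof}

\begin{corollary}[The complexity exponent]\label{cor:minimax}
Let $\mathcal E_N(\theta,D)$ be the infimum, over deterministic algorithms making $N$
calls, of the worst-case error on $\mathcal C(\theta,D)$. For $N\ge10$,
\[
\frac D{10\cdot3^\theta}\,N^{-\min\{\theta,1/2\}}\le\mathcal E_N(\theta,D)
\le C_\theta D\,r_\theta(N).
\]
For $\theta\ne1/2$ the two bounds agree up to a factor that depends only on $\theta$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bound, apply
Theorem~\ref{th:upper} with $\sigma=0$, unit stepsizes and $K=\lfloor N/5\rfloor$.
This uses at most $5K$ calls.
\end{proof}

\begin{remark}
The hard instance has a bounded $G$ whose norm grows with $N$. So
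Theorem~\ref{th:lower} also limits the bounds that can hold uniformly over bounded
operators. It is a worst case over the class, and it does not exclude faster rates
for a particular $G$ with a good preconditioner. For example, if $Q=P_V$, the method
of partial inverses combined with anchoring has residual $O(1/N)$
\cite{Spi83,Kim21}.
\end{remark}

\section{Conclusions}\label{sec:conc}

For a solvable inclusion, projective splitting needs neither boundedness of the
linear operators nor their inversion, provided that a smoother with dense range is
available. Under a source condition of order $\theta$, the optimal deterministic
residual exponent is $\min\{\theta,1/2\}$. One multirate algorithm attains this
exponent for all $\theta$.

Three questions remain. At $\theta=1/2$ our bounds differ by a factor
$\sqrt{\log N}$. The lower bound does not cover randomized algorithms. Finally, we
obtain strong convergence and the optimal rate from the same algorithm only when
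$\theta>1/2$ and the smoother is compact, and we do not know whether the two can be
combined in general.

\appendix

\section{Algorithm~\ref{alg:one} is well-defined}\label{app:well}

Here $W_k$ is defined for every $k$ by the formula in Algorithm~\ref{alg:one}.

\begin{proposition}\label{pr:well}
Under \emph{A1--A3}, every step of Algorithm~\ref{alg:one} is well-defined. For all
$k\ge0$ we have $p^k\in V$, $\Se\subseteq W_k$ and
$\norm{h^k-p^0}^2\le\beta_k\le d_0^2$.
\end{proposition}
\begin{proof}
We prove everything except $\beta_k\le d_0^2$ by induction. The case $k=0$ holds
because $W_0=\HHH$.

At a cutting step, Lemma~\ref{lem:sep}(a) gives $\Se\subseteq H_k\cap W_k$, so the
projection exists. Its variational characterization gives
$\inner{h^{k+1}-p^0}{p-p^0}\ge\norm{h^{k+1}-p^0}^2=\beta_{k+1}$ for all $p\in\Se$.

At a smoothing step, $p^{k+1}\in V$ because $Qe^k\in V$. Let $d=UQUe^k\in V^\perp$.
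Since $p^k-p^0\in V$, we have $h^{k+1}-p^0=(I-\Pi[d])(h^k-p^0)$. This operation does
not increase the norm. It also leaves unchanged the inner product with $p-p^0\in V$,
for every $p\in\Se$. The induction is complete.

Finally, $P_{\Se}(p^0)\in W_k$ gives
$\beta_k\le\norm{h^k-p^0}\,d_0\le\sqrt{\beta_k}\,d_0$.
\end{proof}

\section{Auxiliary results}\label{app:aux}

The first lemma is the classical convergence of the residuals of steepest descent
for a least-squares problem whose infimum need not be attained.

\begin{lemma}\label{lem:sd}
Suppose that $R$ has dense range. Let $e_0\in V$ and $e_{j+1}=e_j-\Pi[Qe_j]e_j$. Then
$e_j\to0$.
\end{lemma}
\begin{proof}
The $e_j$ lie in $V$ and their norms do not increase. Suppose that
$\norm{e_j}\ge\alpha>0$ for all $j$. By density $R^*e_j\ne0$, and so $Qe_j\ne0$. Thus
$e_{j+1}=e_j-t_jQe_j$, where
\[
t_j=\frac{\norm{R^*e_j}^2}{\norm{Qe_j}^2}\ge\frac1{\norm R^2},\qquad
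t_j\norm{R^*e_j}^2=\norm{\Pi[Qe_j]e_j}^2\le\norm{e_j}^2 .
\]
Write $e_0=R\xi_0+r$ with $\norm r\le\alpha/4$, and let
$\xi_{j+1}=\xi_j-t_jR^*e_j$. Then $e_j=R\xi_j+r$, and
\begin{align*}
\norm{\xi_{j+1}}^2&=\norm{\xi_j}^2-2t_j\inner{e_j}{e_j-r}+t_j^2\norm{R^*e_j}^2\\
&\le\norm{\xi_j}^2-t_j\norm{e_j}\big(\norm{e_j}-2\norm r\big)
\le\norm{\xi_j}^2-\frac{\alpha^2}{2\norm R^2}.
\end{align*}
This cannot hold for all $j$.
\end{proof}

\begin{lemma}\label{lem:poly}
The polynomial $\pi_l$ in \eqref{eq:poly} has degree $2^{l+1}-1$ and vanishes at $0$.
For $0<s\le1$ and $l,m\ge0$,
\[
0\le F_l(s)\le\min\Big\{1,\frac1{4^ls}\Big\},\qquad
0\le\pi_l(s)\le\min\Big\{4^ls,\frac1{4^ls}\Big\},\qquad
\sum_{l<m}\pi_l(s)=1-F_m(s).
\]
\end{lemma}
\begin{proof}
The statement on degrees follows from $\deg F_{l+1}=\deg\pi_l=2\deg F_l+1$. Put
$y_l=4^lsF_l(s)$. Then $y_0=s$, $F_{l+1}(s)=F_l(s)(1-y_l)$ and
$y_{l+1}=4y_l(1-y_l)$. By induction, $y_l$ and $F_l(s)$ lie in $[0,1]$, which is the
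first estimate. The second follows from $\pi_l(s)=4^lsF_l(s)^2$, and the sum
telescopes.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AACS14} M.~A. Alghamdi, A.~Alotaibi, P.~L. Combettes, and N.~Shahzad.
A primal-dual method of partial inverses for composite inclusions.
{\em Optim. Lett.}, 8:2271--2284, 2014.

\bibitem{ACS14} A.~Alotaibi, P.~L. Combettes, and N.~Shahzad.
Solving coupled composite monotone inclusions by successive Fej\'er approximations
of their Kuhn--Tucker set. {\em SIAM J. Optim.}, 24:2076--2095, 2014.

\bibitem{ACS15} A.~Alotaibi, P.~L. Combettes, and N.~Shahzad.
Best approximation from the Kuhn--Tucker set of composite monotone inclusions.
{\em Numer. Funct. Anal. Optim.}, 36:1513--1532, 2015.

\bibitem{ANM25} M.~M. Alves, J.~E. Navarro Caballero, and R.~T. Marcavillaca.
An inexact inertial projective splitting algorithm with strong convergence.
arXiv:2507.05382, 2025.

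\bibitem{Bau09} H.~H. Bauschke.
A note on the paper by Eckstein and Svaiter on ``General projective splitting
methods for sums of maximal monotone operators''.
{\em SIAM J. Control Optim.}, 48:2513--2515, 2009.

\bibitem{BC01} H.~H. Bauschke and P.~L. Combettes.
A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert
spaces. {\em Math. Oper. Res.}, 26:248--264, 2001.

\bibitem{BPX90} J.~H. Bramble, J.~E. Pasciak, and J.~Xu.
Parallel multilevel preconditioners. {\em Math. Comp.}, 55:1--22, 1990.

\bibitem{BS15} K.~Bredies and H.~Sun.
Preconditioned Douglas--Rachford splitting methods for convex-concave saddle-point
problems. {\em SIAM J. Numer. Anal.}, 53:421--444, 2015.

\bibitem{CM22} N.~A. Caruso and A.~Michelangeli.
Convergence of the conjugate gradient method with unbounded operators.
{\em Oper. Matrices}, 16:35--68, 2022.

\bibitem{CT22} A.~Chambolle and R.~Tovey.
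``FISTA'' in Banach spaces with adaptive discretisations.
{\em Comput. Optim. Appl.}, 83:845--892, 2022.

\bibitem{CE18} P.~L. Combettes and J.~Eckstein.
Asynchronous block-iterative primal-dual decomposition methods for monotone
inclusions. {\em Math. Program.}, 168:645--672, 2018.

\bibitem{ES08} J.~Eckstein and B.~F. Svaiter.
A family of projective splitting methods for the sum of two maximal monotone
operators. {\em Math. Program.}, 111:173--199, 2008.

\bibitem{ES09} J.~Eckstein and B.~F. Svaiter.
General projective splitting methods for sums of maximal monotone operators.
{\em SIAM J. Control Optim.}, 48:787--811, 2009.

\bibitem{EHN96} H.~W. Engl, M.~Hanke, and A.~Neubauer.
{\em Regularization of Inverse Problems}. Kluwer, Dordrecht, 1996.

\bibitem{Hau68} Y.~Haugazeau.
{\em Sur les in\'equations variationnelles et la minimisation de fonctionnelles
convexes}. Th\`ese, Universit\'e de Paris, 1968.

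\bibitem{JLLO19} M.~Jacobs, F.~L\'eger, W.~Li, and S.~Osher.
Solving large-scale optimization problems with a convergence rate independent of
grid size. {\em SIAM J. Numer. Anal.}, 57:1100--1123, 2019.

\bibitem{JE19} P.~R. Johnstone and J.~Eckstein.
Convergence rates for projective splitting.
{\em SIAM J. Optim.}, 29:1931--1957, 2019.

\bibitem{JE22} P.~R. Johnstone and J.~Eckstein.
Projective splitting with forward steps. {\em Math. Program.}, 191:631--670, 2022.

\bibitem{Kim21} D.~Kim.
Accelerated proximal point method for maximally monotone operators.
{\em Math. Program.}, 190:57--87, 2021.

\bibitem{Lan16} G.~Lan.
Gradient sliding for composite optimization.
{\em Math. Program.}, 159:201--235, 2016.

\bibitem{LSW26} J.~Li, D.~Sun, H.~Wang, L.~Zhang, and W.~Zhao.
Accelerated reflected splitting with degenerate preconditioning for monotone
inclusions. arXiv:2611.36293, 2026.

\bibitem{Lie21} F.~Lieder.
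On the convergence rate of the Halpern-iteration.
{\em Optim. Lett.}, 15:405--418, 2021.

\bibitem{Nem92} A.~S. Nemirovsky.
Information-based complexity of linear operator equations.
{\em J. Complexity}, 8:153--175, 1992.

\bibitem{Neu10} J.~W. Neuberger.
{\em Sobolev Gradients and Differential Equations}, 2nd ed.
Lecture Notes in Math. 1670. Springer, Berlin, 2010.

\bibitem{OX21} Y.~Ouyang and Y.~Xu.
Lower complexity bounds of first-order methods for convex-concave bilinear
saddle-point problems. {\em Math. Program.}, 185:1--35, 2021.

\bibitem{PS47} W.~Prager and J.~L. Synge.
Approximations in elasticity based on the concept of function space.
{\em Quart. Appl. Math.}, 5:241--269, 1947.

\bibitem{SS00} M.~V. Solodov and B.~F. Svaiter.
Forcing strong convergence of proximal point iterations in a Hilbert space.
{\em Math. Program.}, 87:189--202, 2000.

\bibitem{Spi83} J.~E. Spingarn.
Partial inverse of a monotone operator.
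{\em Appl. Math. Optim.}, 10:247--265, 1983.

\bibitem{Zin03} M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In {\em Proc. 20th Int. Conf. Machine Learning}, pages 928--936, 2003.

\end{thebibliography}

\end{document}
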